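# Any Amount of Weight Decay Can Break Off-Policy TD Learning in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Manek and Kolter showed that $\ell_2$ regularization may fail to repair off-policy Temporal Difference (TD) learning, and that particular coefficients may cause large errors. We show that in a neural network *every* positive coefficient can be harmful, on a problem that unregularized TD solves exactly. We study expected, continuous-time TD in bias-free two-layer networks with one-hot inputs. Let $\gamma$ be the discount factor, and let $C$ bound the ratio of next-state probability to sampling probability. Whenever $\gamma^2C>1$, we construct a finite problem on which wide, randomly initialized networks learn the exact value function with high probability. Now add any positive weight decay. From almost every initialization, a wide tanh or arctan network either fails to converge or converges to a *vacuous* model, one no better than guessing zero. With the identity activation, the limit superior of the error is at least that of guessing zero, and for small coefficients it can be made any multiple of it. The threshold is exact: when $\gamma^2C\le1$, small weight decay always admits an attracting solution with error proportional to the coefficient.

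## 1 Introduction

TD learning can be unstable when it is combined with function approximation and off-policy sampling [5, 18]. A common response is to penalize the squared norm of the weights with a coefficient $\eta$ [9, 20]. Manek and Kolter [15] gave counterexamples to this practice. In one, the TD solution is vacuous for every $\eta\ge0$. In others, the error blows up near particular values of $\eta$. They also observed similar effects in experiments with a two-layer arctan network, and recommended trying coefficients across several orders of magnitude.

In their vacuous example, TD also fails without regularization. In their other proved examples, the blow-up occurs at isolated coefficients. This leaves open the worst possibility: *can TD succeed at $\eta=0$ and fail at every $\eta>0$?*

For ordinary TD with fixed linear features it cannot. If the TD matrix is stable, adding $\eta I$ keeps it stable, and the fixed point is continuous at $\eta=0$. We show that one trainable hidden layer changes the answer. This holds even though the network can represent the true values, every state has its own input coordinate, and all states are sampled equally often. Table 1 lists the results.

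**Weight decay turns a tabular learner into Baird's counterexample.** A wide, randomly initialized network on one-hot inputs behaves like a lookup table, and tabular TD converges off-policy (Example 1). Weight decay forces the hidden neurons to become copies of one another. The resulting network generalizes along one shared direction, much as Baird's features do [5].

**No positive coefficient is safe.** We construct a chain on which every equilibrium of a wide tanh or arctan network is unstable or vacuous, for all $\eta>0$ at once (Example 2). The property survives small changes to the transitions, rewards and sampling distribution.

**The error need not vanish with the coefficient.** For the identity activation we analyze whole trajectories (Example 3). The long-run error is zero at $\eta=0$. For all small $\eta>0$, it exceeds any prescribed multiple of the error of guessing zero.

**The required distribution shift is known exactly.** These failures occur at every level of one-step shift above $1/\gamma^2$, and at no lower or equal level (Proposition 4). For $\gamma=0.99$, it suffices that next-state probabilities exceed sampling probabilities by 3%.

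| Result | Setting | Conclusion |
|---|---|---|
| **Example 1** | $\eta=0$, wide network, Gaussian initialization | TD converges to the true values with high probability. |
| **Example 2** | Our chain, any $\eta>0$, wide tanh or arctan network | From almost every initialization, TD has no limit or a vacuous limit. |
| **Example 3** | Our chain, any $\eta>0$, identity activation, any width | From almost every initialization, $\limsup\Vert v-V\Vert\ge\Vert V\Vert$. For small $\eta$, the bound is $B\Vert V\Vert$ with $B$ prescribed. |
| **Proposition 4** | Any problem with $\gamma^2C\le1$, small $\eta>0$, any width | There is an attracting solution with error $O(\eta)$. |

Table 1: Results for expected, continuous-time TD in bias-free two-layer networks with one-hot inputs.

## 2 Preliminaries and Notation

A *problem* consists of a transition matrix $P$ on $n$ states, a reward vector $R\ne0$, a discount $\gamma\in(0,1)$, and a sampling distribution $\mu$ with full support. The true value function is $V=(I-\gamma P)^{-1}R$. Put

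$$M=n\,\mathrm{diag}(\mu)(I-\gamma P),\qquad b=MV,\qquad C(P,\mu)=\max_s\frac{(\mu^\top P)_s}{\mu_s}.$$

The factor $n$ only fixes the units of time and of $\eta$. The *one-step shift* $C(P,\mu)$ equals $1$ exactly when sampling is on-policy. By Gershgorin's theorem, the eigenvalues of $M$ have positive real parts. Vector norms are Euclidean. Following [15], a model $v$ is *vacuous* if $\|v-V\|\ge\|V\|$. A non-vacuous model must satisfy $V\cdot v>0$.

The network has parameters $\theta=(a,W)\in\mathbb R^m\times\mathbb R^{m\times n}$. Neuron $j$ is $\xi_j=(a_j,w_j)$, where $w_j$ is row $j$ of $W$. On one-hot inputs, the vector of predictions is

$$v=\sum_{j=1}^m a_j\,\sigma(w_j),$$

with $\sigma$ applied entrywise. The activation is either the identity or a *sigmoid*. By a sigmoid we mean a smooth, odd, bounded function with $\sigma'>0$, $\sigma'(0)=1$, and $\sigma''<0$ on $(0,\infty)$. This includes tanh and the arctan used in [15].

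Write $g=M(V-v)$ for the weighted TD error. Expected semi-gradient TD with weight decay is the flow

$$\dot a_j=g\cdot\sigma(w_j)-\eta a_j,\qquad \dot w_j=a_j\,g\odot\sigma'(w_j)-\eta w_j. \tag{1}$$

An equilibrium is *unstable* if its Jacobian has an eigenvalue with positive real part. We also use the tabular ridge solutions

$$v_\lambda=(M+\lambda I)^{-1}b,\qquad \lambda\ge0.$$

We rely on two standard facts about smooth flows.

- **(F1)** The initial points whose solutions converge to an unstable equilibrium form a Lebesgue null set. This is the center-stable manifold argument of [13], applied to the time-one map.
- **(F2)** The $\omega$-limit set $\Omega$ of a bounded solution is compact, connected and invariant. Suppose a continuous function strictly decreases along every non-constant solution in $\Omega$, and takes finitely many values at the equilibria in $\Omega$. Then $\Omega$ consists of equilibria [6, Proposition 6.4].

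## 3 The Counterexamples

We first illustrate the mechanism with the identity activation. Equation 1 gives $\dot v=\Theta g-2\eta v$, where $\Theta=\|a\|^2I+W^\top W$. In a wide random network, $\Theta$ is nearly a multiple of $I$. Section 3.3 shows that any positive weight decay drives it toward $\|v\|(I+uu^\top)$, where $u=v/\|v\|$.

Now take ten states that all move to one absorbing hub, with uniform sampling and $\gamma=0.99$. Use the normalized indicators of these two groups as a basis. Then

$$M=\begin{bmatrix}1&-\gamma\sqrt{10}\\0&1-\gamma\end{bmatrix},\qquad \mathrm{tr}\big((I+uu^\top)M\big)=\frac{3(2-\gamma)-\gamma\sqrt{10}}2<0\quad\text{for }u=\tfrac1{\sqrt2}(1,1).$$

So TD is stable with the kernel $I$ and unstable with the kernel $I+uu^\top$. To handle every $\eta$ and reach the smallest possible shift, we use a longer chain.

**The funnel.** Fix $\gamma$ and a rational $C>1/\gamma^2$. Arrange the states in $N\ge2$ levels with sizes $n_i=Cn_{i+1}$. A state in level $i<N$ moves to a uniformly random state in level $i+1$. A state in level $N$ moves to a uniformly random state in level $1$. Sampling is uniform over all states, so $M=I-\gamma P$ and $C(P,\mu)=C$.

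Let $e_i$ be the indicator of level $i$, scaled to unit norm, and let $\mathcal L$ be the span of the $e_i$. Set

$$V=\frac1{\sqrt N}\sum_{i=1}^Ne_i,\qquad R=(I-\gamma P)V,$$

so that $\|V\|=1$. Define

$$\rho=\gamma\sqrt C>1,\qquad\beta=\rho-1,\qquad A=M+\beta I,\qquad\varepsilon=\rho/\sqrt N .$$

Although $M$ is stable, $V$ is almost an eigenvector of $M$ with the negative eigenvalue $-\beta$. The next lemma, proved in Appendix A.1, collects what we need.

**Lemma 1.** *The funnel has the following properties.*

- *(a) $x^\top Ax\ge0$ for all $x$, and $\|AV\|,\|A^\top V\|\le\varepsilon$. In particular, $b=-\beta V+AV$ satisfies $V\cdot b\le-\beta+\varepsilon$.*
- *(b) $x^\top A^{-1}x\ge N(V\cdot x)^2/(2\rho)$ for $x\in\mathcal L$.*
- *(c) Given $\lambda_0>0$, for all sufficiently large $N$ we have $V\cdot v_\lambda<0$ for every $\lambda\ge\lambda_0$.*
- *(d) If $0\le\lambda\le\beta/2$ and $\|v_\lambda-V\|\le1$, then $V\cdot v_\lambda\ge1-2\varepsilon/\beta$.*

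### 3.1 Without regularization, wide networks learn the exact values.

This baseline is a standard lazy-training argument [2, 8].

**Example 1.** Fix any problem, and let $\sigma$ be a sigmoid or the identity. Initialize independently with $W_{js}\sim\mathcal N(0,1)$ and $a_j\sim\mathcal N(0,1/m)$. If $\eta=0$, then $v(t)\to V$ exponentially, with probability tending to one as $m\to\infty$.

*Details.* The error $x=v-V$ satisfies $\dot x=-\Theta Mx$, where

$$\Theta=\sigma(W)^\top\sigma(W)+\mathrm{diag}_s\Big(\sum_ja_j^2\sigma'(W_{js})^2\Big).$$

Let $\kappa=\mathbb E\,\sigma(Z)^2$ for $Z\sim\mathcal N(0,1)$. Since $\sigma$ is odd and 1-Lipschitz, the law of large numbers gives $\Theta/m\to\kappa I$ in probability, uniformly on the unit ball around $\theta(0)$.

Choose $H\succ0$ with $HM+M^\top H=I$. With probability tending to one, as long as $\theta$ stays in that ball,

$$\frac d{dt}x^\top Hx\le-\frac{m\kappa}2\|x\|^2,\qquad\|\dot\theta\|^2=g^\top\Theta g=O(m)\|x\|^2.$$

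Thus $x$ decays at a rate of order $m$, and $\theta$ travels a distance $O(\|x(0)\|/\sqrt m)$. Since $\mathbb E\|v(0)\|^2=n\kappa$, it never leaves the ball, with probability tending to one. □

This initialization has a density. The almost-everywhere statements below therefore hold for it with probability one.

### 3.2 Every positive coefficient makes every useful equilibrium unstable.

For $\eta>0$, put $h=g/\eta$. Equation 1 then reads $\dot\xi_j=-\eta\nabla U_h(\xi_j)$, where

$$U_h(a,w)=\tfrac12(a^2+\|w\|^2)-a\,h\cdot\sigma(w).$$

All neurons see the same potential, and it has very few critical points (Appendix A.2).

**Lemma 2.** *Let $\sigma$ be a sigmoid. If $\|h\|\le1$, the only critical point of $U_h$ is $0$. If $\|h\|>1$, there are exactly two others, $\pm(a,w)$ with $a>0$. They are global minima with positive definite Hessians, and*

$$w_s=ah_s\sigma'(w_s),\qquad a^2=\sum_s\frac{w_s\sigma(w_s)}{\sigma'(w_s)}>\|w\|^2. \tag{2}$$

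**Example 2.** Let $\sigma$ be a sigmoid, and take a funnel with $N$ sufficiently large. There are a width $m_0$ and a neighborhood of the funnel's $(P,\mu,R)$ with the following property. For every problem in the neighborhood, every $m\ge m_0$ and **every $\eta>0$**, all non-vacuous equilibria of Equation 1 are unstable. Consequently, from almost every initialization, $v(t)$ either has no limit or has a vacuous limit.

*Details.* Choose $N>64\rho/\beta$ so large that $\varepsilon\le\beta/4$ and Lemma 1(c) holds with $\lambda_0=\beta/2$.

**Reduction to one neuron.** Consider a non-vacuous equilibrium that is not unstable. Its output is nonzero, so Lemma 2 gives $\|g\|>\eta$.

Suppose some neuron is zero. The derivative of $v$ with respect to that neuron vanishes. Its coordinates therefore span an invariant subspace of the Jacobian, on which the Jacobian is

$$\begin{bmatrix}-\eta&g^\top\\g&-\eta I\end{bmatrix}.$$

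This matrix has the positive eigenvalue $\|g\|-\eta$, a contradiction. Hence every neuron equals $\pm(a,w)$. Changing the sign of a neuron is a symmetry of the flow, so we may assume that all signs are positive.

The subspace on which all neurons agree is invariant. On it, put $\alpha=\sqrt m\,a$, $z=\sqrt m\,w$, and $\sigma_m(x)=\sqrt m\,\sigma(x/\sqrt m)$. The flow becomes

$$v=\alpha\sigma_m(z),\qquad\dot\alpha=g\cdot\sigma_m(z)-\eta\alpha,\qquad\dot z=\alpha\,g\odot\sigma_m'(z)-\eta z. \tag{3}$$

Our equilibrium is not unstable for Equation 3 either. As $m\to\infty$, $\sigma_m$ and its first two derivatives converge locally uniformly to those of the identity.

**Passing to a limit.** Suppose the first assertion is false. Then there are such equilibria along a sequence with $m\to\infty$, problems converging to the funnel, and arbitrary coefficients $\eta>0$.

Non-vacuity bounds $v$, hence $g$, hence $\eta<\|g\|$. Equation 2 and concavity give $\|v\|\ge\|z\|\,\|\sigma(z)\|$, so $z$ is bounded. Equation 2 then yields

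$$\alpha^2=(1+o(1))\|z\|^2,\qquad v_s=(1+o(1))\frac{\alpha^2}{\eta}\,g_s\quad\text{for every }s.$$

Pass to a subsequence on which $(\alpha,z,\eta)$ converges.

If $z\to0$, then $v\to0$ and $g\to b$, so $v/\|v\|\to b/\|b\|$. Since $V\cdot b<0$, the models are eventually vacuous, a contradiction.

Otherwise the limit is an equilibrium of Equation 3 with the identity activation and some $\eta\ge0$. It has $\alpha>0$, $z=\alpha u$, $v=\alpha^2u$ and $g=\eta u$ for a unit vector $u$. Thus $v=v_\lambda\in\mathcal L$, with $\lambda=\eta/\alpha^2$. Moreover $\|v-V\|\le1$ and $v\ne0$, so $V\cdot v>0$. Lemma 1(c) gives $\lambda<\beta/2$. Lemma 1(d) and $\|v\|\le2$ give $V\cdot u\ge1/4$.

**The limit is unstable.** Its Jacobian preserves the perturbations of the form $(\delta\alpha,\delta z)=(u\cdot p,\,p)$. On these it acts by

$$p\mapsto-\alpha^2\big[M(I+uu^\top)+\lambda(I-uu^\top)\big]p .$$

For $\nu>0$, the matrix determinant lemma shows that $\alpha^2(\nu-\lambda)$ is an eigenvalue whenever

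$$\chi(\nu):=2-(\nu+\lambda)\,u^\top(M+\nu I)^{-1}u=0.$$

Lemma 1(b) gives $\chi(\beta)\le2-\beta N/(32\rho)<0$, while $\chi(\nu)\to1$ as $\nu\to\infty$. So $\chi$ has a root $\nu>\beta>\lambda$, and the Jacobian has a positive eigenvalue. By continuity of eigenvalues, the equilibria in our sequence are eventually unstable. This contradiction proves the first assertion.

**The consequence for trajectories.** Suppose $v(t)$ converges. Then $g(t)$ converges to some $\bar g$. Since $\sigma$ and $\sigma'$ are bounded, Equation 1 keeps $\theta(t)$ bounded. On its $\omega$-limit set, the flow is the gradient flow of $\eta\sum_jU_{\bar g/\eta}(\xi_j)$. This function has finitely many critical points, so (F2) shows that $\theta(t)$ converges to an equilibrium. If the limit is non-vacuous, it is unstable. By (F1), this happens only for a null set of initializations. □

### 3.3 With the identity activation, arbitrarily small coefficients cause large errors.

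Example 2 does not exclude small oscillations around a good model. For the identity activation we can exclude them.

**Example 3.** Let $\sigma$ be the identity, fix $B\ge1$, and take a funnel with $N$ sufficiently large. For every width $m\ge1$, **every $\eta>0$**, and almost every initialization,

$$\limsup_{t\to\infty}\|v(t)-V\|\ \ge\ \begin{cases}B\,\|V\|&\text{if }\eta\le\beta/4,\\ \|V\|&\text{otherwise.}\end{cases} \tag{4}$$

A solution that blows up in finite time is assigned infinite error.

The first case covers a fixed fraction of the useful range of $\eta$. Indeed, the zero network is already stable once $\eta>\|b\|\approx\beta$.

*Details.* Given $g(t)$, every neuron solves the same linear equation,

$$\dot a=g\cdot w-\eta a,\qquad\dot w=ag-\eta w. \tag{5}$$

For any two solutions of Equation 5, the bracket $[\xi,\tilde\xi]=a\tilde a-w\cdot\tilde w$ decays exactly as $e^{-2\eta t}$. Hence

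$$Q(t):=aa^\top-WW^\top=e^{-2\eta t}Q(0). \tag{6}$$

Since $\|v\|^2=\|a\|^4-a^\top Qa$ and $\|W\|_F^2=\|a\|^2-\mathrm{tr}\,Q$, the parameters are bounded whenever $v$ is.

On the $\omega$-limit set of a bounded solution, $Q=0$. An orthogonal transformation of the $m$ neurons preserves both $v$ and the flow. When $Q=0$, such a transformation leaves only one nonzero neuron, $(\|w\|,w)$. Here $w=v/\sqrt{\|v\|}$, with $w=0$ when $v=0$, and

$$\dot w=\|w\|\,b-\|w\|^2Mw-\eta w. \tag{7}$$

Appendix A.3 completes the proof in four steps.

1. Almost every solution that violates Equation 4 eventually keeps $V\cdot w$ bounded away from zero.
2. It therefore follows a small perturbation of Equation 7 on a compact convex set.
3. For larger $\eta$, Lemma 1(c) shows that no solution can remain in that set.
4. For smaller $\eta$, two solutions that start apart in the direction $V$ separate exponentially. The solutions that remain in the set are therefore a null set. □

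### 3.4 The threshold $\gamma^2C=1$ is exact.

The funnel exists for every rational $C>1/\gamma^2$. At or below $1/\gamma^2$, no problem behaves this way.

**Proposition 4.** *Consider any problem with $\gamma^2C(P,\mu)\le1$, any width $m\ge1$, and $0<\eta<\|b\|$.*

- *(a) With the identity activation, $v(t)$ converges from almost every initialization to a non-vacuous model with error at most $\|M^{-1}\|\eta$.*
- *(b) With a sigmoid, there is a locally exponentially stable equilibrium with error at most $K\eta$. The constant $K$ does not depend on $m$ or $\eta$.*

Appendix A.4 gives the proof. For small $\eta$, the proposition rules out the conclusions of Examples 2 and 3.

## 4 Related Work

The closest work is that of Manek and Kolter [15], which supplies the notion of vacuity and the architecture. Their vacuous example uses a basis that cannot represent $V$ exactly, and a distribution tuned to make the TD matrix nearly singular. Their small-$\eta$ example for ordinary TD needs a negative eigenvalue, so the unregularized iteration is already unstable there. Their neural example is experimental. Example 2 proves failure at every positive coefficient, on an open set of problems that the same networks solve without regularization.

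Positive results use regularization together with further conditions. Zhang et al. [20] use target networks and a sufficiently large ridge penalty. Gallici et al. [9] combine an $\ell_2$ penalty with LayerNorm. Settai et al. [17] prove convergence of noisy mean-field TD when regularization dominates the motion of the bootstrap target. None of these covers Equation 1 with small $\eta$. Piché et al. [16] show that a different stabilizer, the target network, can destabilize convergent linear TD.

**Sources of the techniques.** Baird [5] showed that one shared feature can destabilize an overparameterized linear model. Later work relates TD stability to the tangent kernel [1, 7] and to feature co-adaptation [11]. The kernel $I+uu^\top$ of a balanced linear network is from Arora et al. [3], and the decay in Equation 6 appears in Kunin et al. [12]. Lyu et al. [14] show that small weight decay moves supervised training out of the kernel regime, where the move can help generalization. In our examples the same move destroys convergence.

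Geometric amplification across levels also drives the statistical lower bounds of Wang et al. [19]. Proposition 4 uses the classical non-expansion argument [10, 18], and its Lyapunov function is adapted from the mirror potential of Azulay et al. [4].

## 5 Conclusion

The counterexamples of [15] extend as far as possible in the regularization coefficient: the set of harmful values can be all of $(0,\infty)$, while $\eta=0$ gives the exact answer. The one-step shift that permits this is exactly $C>1/\gamma^2$. A sweep over coefficients can also miss the problem. On any fixed time interval, a sufficiently small $\eta$ follows the successful unregularized run.

Our results concern expected, continuous-time updates in bias-free two-layer networks. They do not cover ReLU, normalization layers or sampling noise. For sigmoids we rule out convergence to a useful model, but do not bound the size of the oscillations from below. The funnel has exponentially many states in $N$, and its sampling distribution is close to on-policy only in the one-step sense. We do not know how often the same mechanism arises in practical training.

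# A Example Details

## A.1 The funnel (Lemma 1)

The matrix $P$ vanishes on $\mathcal L^\perp$. On $\mathcal L$ we have $\gamma P=\rho S$, where

$$Se_{i+1}=e_i,\qquad Se_1=\omega e_N,\qquad\omega=C^{-N/2}<1.$$

**(a)** Since $\|\gamma P\|=\rho$, the matrix $A=\rho I-\gamma P$ satisfies $x^\top Ax\ge0$. Direct calculation gives $AV=\varepsilon(1-\omega)e_N$ and $A^\top V=\varepsilon(1-\omega)e_1$.

**(b)** Since $S^N=\omega I$, the matrix $(1-\omega)(I-S)^{-1}=\sum_{j<N}S^j$ has entries $1$ on and above the diagonal, and $\omega$ below it. For $x=\sum_ix_ie_i$, it follows that

$$\rho\,x^\top A^{-1}x=\frac{1+\omega}{2(1-\omega)}\Big(\sum_ix_i\Big)^2+\frac12\sum_ix_i^2\ \ge\ \frac N2(V\cdot x)^2.$$

**(c)** Write $V-v_\lambda=\lambda(M+\lambda I)^{-1}V=N^{-1/2}\sum_id_ie_i$. The Neumann series shows that every $d_i\ge0$. Also,

$$(1+\lambda)d_i=\lambda+\rho d_{i+1}\quad(i<N),\qquad(1+\lambda)d_N=\lambda+\rho\omega d_1. \tag{8}$$

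For $\lambda\ge\lambda_0$, we have $d_N\ge\lambda_0/(1+\lambda_0)$ and $d_i\ge\min(1,\rho d_{i+1})$. Hence $d_i\ge1$ for all $i\le N-J$, where $J$ depends only on $\rho$ and $\lambda_0$.

By Equation 8, $(1+\lambda)(1-d_i)$ is at most $1$ for every $i$, and at most $-\beta$ for $i<N-J$. Therefore

$$(1+\lambda)N\,V\cdot v_\lambda\le J+1-\beta(N-J-1),$$

which is negative for large $N$.

**(d)** For $\lambda\le\beta/2$, Equation 8 gives $d_{i+1}\le(1-\beta/(2\rho))d_i$. The error bound gives $d_1\le\sqrt N$. Thus $1-V\cdot v_\lambda=N^{-1}\sum_id_i\le2\varepsilon/\beta$. □

## A.2 Critical points of one neuron (Lemma 2)

The critical point equations are $a=h\cdot\sigma(w)$ and $w_s=ah_s\sigma'(w_s)$. If $a=0$, then $w=0$. By symmetry, consider $a>0$.

The function $x/\sigma'(x)$ is odd, strictly increasing and onto. So $a$ determines each $w_s$, and $|w_s|$ strictly increases with $a$ when $h_s\ne0$. The remaining equation becomes

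$$1=\sum_{s:\,h_s\ne0}h_s^2\,\frac{\sigma(w_s)\sigma'(w_s)}{w_s}.$$

For $h\neq0$, the right side strictly decreases in $a$ and is less than $\|h\|^2$. There is thus at most one solution with $a>0$, and none if $\|h\|\le1$.

If $\|h\|>1$, the origin is a saddle of the coercive function $U_h$. Its global minima are then the two nonzero critical points. Equation 2 follows by substitution, using $\sigma(x)/x>\sigma'(x)$ for $x\ne0$.

The Hessian at these points has blocks

$$U_{aa}=1,\qquad U_{aw}=-w/a,\qquad U_{ww}=\mathrm{diag}\big(1-w_s\sigma''(w_s)/\sigma'(w_s)\big)\succeq I.$$

Its Schur complement is at least $1-\|w\|^2/a^2>0$. □

## A.3 Trajectories with the identity activation (Example 3)

Fix the constants

$$L=\sqrt{B+1},\quad c_0=\frac1{4L},\quad\vartheta=\frac{c_0}{2L},\quad\zeta=\frac{c_0}{2L^3},\quad\iota=\frac{\beta\zeta\vartheta}4,\quad\eta_0=\frac{c_0^2\iota}8 .$$

Choose $N$ so large that Lemma 1(c) holds with $\lambda_0=\eta_0/L^2$, and

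$$\varepsilon(1+L^2)\le\beta/4,\qquad\varepsilon(2+2/c_0^2)\le\iota/4.$$

Now fix $m$ and $\eta$. We will choose a small $\delta>0$ last. The letter $K$ denotes constants that may depend on everything fixed so far, but not on $\delta$ or on the solution.

Call a solution *confined* if it violates Equation 4. We must show that confined solutions start in a null set.

### Step 1: Confined solutions stay away from the origin.

A confined solution is bounded. Let $\Omega_w$ be the image of its $\omega$-limit set under $\theta\mapsto v/\sqrt{\|v\|}$. This compact set is invariant under Equation 7, and $\|w\|<L$ on it.

If $\eta\le\beta/4$, then $\eta<\|b\|$ and the origin is unstable. By (F1), we may discard the solutions with $\Omega_w=\{0\}$. If $\eta>\beta/4$, confinement itself gives $V\cdot w>0$ on $\Omega_w$.

Put $c=V\cdot w$. Equation 7 and Lemma 1(a) give

$$\dot c\le\|w\|\big(-\beta+\varepsilon+\beta\|w\|c+\varepsilon\|w\|^2\big)-\eta c .$$

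In both ranges of $\eta$, we have $-\eta c\le\beta\|w\|/4$ on $\Omega_w$. Therefore

$$\dot c\le-\tfrac\beta4\|w\|\qquad\text{on }\Omega_w\cap\{c\le c_0\}. \tag{9}$$

A solution in $\Omega_w$ that starts with $c\le c_0$ thus has $\int_0^\infty\|w\|\,dt<\infty$. Since $w$ is Lipschitz in time, it tends to $0$, and $c$ decreases to $0$. So $c\ge0$ throughout $\Omega_w$. Moreover, $c>c_0$ throughout $\Omega_w$ unless $0\in\Omega_w$.

Suppose $0\in\Omega_w$. Choose $r\in(0,c_0)$ smaller than the norm of some point of $\Omega_w$. The original solution repeatedly travels from arbitrarily near $\theta=0$ to its next crossing of $\|v\|=r^2$. These trips become arbitrarily long, because $0$ is an equilibrium. A limit of their endpoints gives a solution in $\Omega_w$ with $\|w(0)\|=r$ and $\|w(t)\|\le r$ for all $t\le0$.

Equation 9 now gives $\int_{-\infty}^0\|w\|\,dt<\infty$. Hence $w(t)\to0$ as $t\to-\infty$, and $c(0)<0$. This contradicts $c\ge0$.

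We conclude that, for almost every confined solution, $\Omega_w$ lies in the interior of the compact convex set

$$\mathcal K=\{w:\|w\|\le L,\ V\cdot w\ge c_0\}.$$

### Step 2: Reduction to one dominant neuron.

For such a solution, $\|a\|$ is eventually bounded away from zero. Let $\hat a=a/\|a\|$ and $\Pi=I-\hat a\hat a^\top$. By Equation 6,

$$\|\Pi W\|_F^2=-\mathrm{tr}(\Pi Q\Pi)=O(e^{-2\eta t}).$$

Since $\frac d{dt}\hat a=\Pi Wg/\|a\|$, the direction $\hat a$ converges.

From now on, write $w=w_1$, $q=a_1^2-\|w\|^2$, and $X=(q,\xi_2,\dots,\xi_m)$. The pair $(w,X)$ gives smooth coordinates on $\{a_1>0\}$. Let $Z_\delta$ be the closed set of initial points whose solutions satisfy

$$a_1>0,\qquad w\in\mathcal K,\qquad\|X\|\le\delta\qquad\text{for all }t\ge0 .$$

Fix a countable dense set of orthogonal transformations of the neurons. One of them takes the limit of $\hat a$ as close as we like to the first coordinate vector. After that transformation, our solution lies in $Z_\delta$ at some integer time. Flow maps are diffeomorphisms onto their images, so it suffices to show that $Z_\delta$ is null for one $\delta>0$.

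Take $\delta\le c_0^2/2$, change time by $d\tau=\|w\|^2dt$, and use primes for $\tau$-derivatives. The flow becomes

$$w'=\frac b{\|w\|}-Mw-\frac{\eta w}{\|w\|^2}+k(w,X),\qquad X'=G(w,X)X. \tag{10}$$

Here $k$ and $G$ are smooth and $k(w,0)=0$. The matrix $G$ is block diagonal. Its blocks describe the decay of $q$ and Equation 5 for each of the other neurons. On $\mathcal K\times\{\|X\|\le\delta\}$,

$$\|k\|\le K\delta,\qquad\|k(\tilde w,\tilde X)-k(w,X)\|\le K\big(\delta\|\tilde w-w\|+\|\tilde X-X\|\big).$$

### Step 3: If $\eta\ge\eta_0$, then $Z_\delta$ is empty.

Take a solution in $Z_\delta$, and put

$$\lambda(\tau)=\frac{\eta}{\|w\|^2},\qquad\bar\lambda=\limsup_{T\to\infty}\frac1T\int_0^T\lambda\,d\tau\ \ge\ \lambda_0 .$$

The function $\varphi=V^\top(M+\bar\lambda I)^{-1}w$ is bounded. By Equation 10 and Lemma 1(c), for small $\delta$,

$$\varphi'\le\frac{V\cdot v_{\bar\lambda}}{\|w\|}-V\cdot w+(\bar\lambda-\lambda)\varphi+K\delta\ \le\ (\bar\lambda-\lambda)\varphi-\frac{c_0}2 .$$

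Thus $\varphi'\le-c_0/4$ whenever $\varphi$ is near zero. So $\varphi$ eventually has a fixed sign and stays bounded away from zero. In particular, $\log|\varphi|$ is eventually bounded.

Divide the inequality by $\varphi$ and integrate. If $\varphi>0$, the time average of $\bar\lambda-\lambda$ is eventually bounded below by a positive constant. If $\varphi<0$, it is eventually bounded above by a negative constant. Both contradict the definition of $\bar\lambda$.

### Step 4: If $\eta<\eta_0$, then $Z_\delta$ is null.

**The remaining coordinates grow slowly.** Along any solution in $Z_\delta$, we claim that the propagator $\Gamma$ of the linear equation $Y'=G(w,X)Y$ satisfies

$$\|\Gamma(\tau,\tau_0)\|\le Ke^{\beta(\tau-\tau_0)/2}\qquad(\tau\ge\tau_0). \tag{11}$$

The $q$-block decays. For a neuron block, let $\xi$ solve Equation 5 with $\|\xi(\tau_0)\|=1$. Decompose it as $\xi=\kappa\xi_1+(0,d)$. Direct differentiation gives $\dot\kappa=g\cdot d/a_1$. Brackets do not grow in absolute value, so

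$$\|d\|^2=-[\xi,\xi]+2\kappa[\xi,\xi_1]-\kappa^2q\le1+K|\kappa|+\delta\kappa^2 .$$

For small $\delta$, it follows that

$$|\kappa'|\le K\big(1+\sqrt{|\kappa|}+\sqrt\delta\,|\kappa|\big)\le K'+\tfrac\beta2|\kappa|,$$

with $K'$ also independent of $\delta$. Grönwall's inequality proves Equation 11.

**Two solutions separate.** Suppose $Z_\delta$ contains points $(w,X)$ and $(\tilde w,X)$ such that $\tilde w-w$ is a positive multiple of $V$. Compare their solutions at equal values of $\tau$. Write $p=\tilde w-w=yV+p_\perp$, with $p_\perp\perp V$. Initially,

$$\|p_\perp\|<\vartheta y,\qquad\|\tilde X-X\|<\sqrt\delta\,y. \tag{12}$$

We show that these inequalities persist. Up to and including a first time at which either fails, we have $\|p\|\le2y$ and

$$\Delta:=\frac1{\|w\|}-\frac1{\|\tilde w\|}=\frac{(w+\tilde w)\cdot p}{\|w\|\|\tilde w\|(\|w\|+\|\tilde w\|)}\ge\frac{2c_0y-2L\vartheta y}{2L^3}=\zeta y .$$

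Both maps $w\mapsto1/\|w\|$ and $w\mapsto w/\|w\|^2$ are $c_0^{-2}$-Lipschitz on $\mathcal K$. Substituting $b=-\beta V+AV$ and $M=A-\beta I$ into Equation 10 gives

$$p'=\beta p+\beta\Delta V-Ap+E,\qquad\|E\|\le\Big(\frac{2(\varepsilon+\eta_0)}{c_0^2}+3K\sqrt\delta\Big)y .$$

By our choice of constants, $\|E\|+2\varepsilon y\le\iota y$ for small $\delta$. Lemma 1(a) then yields

$$y'\ge(\beta+\beta\zeta-\iota)y\ge\beta y,\qquad p_\perp\cdot p_\perp'\le\beta\|p_\perp\|^2+\iota y\|p_\perp\| .$$

In particular, $y$ stays positive. At a time when $\|p_\perp\|=\vartheta y$, we would have

$$(\vartheta y-\|p_\perp\|)'\ge(\beta\zeta\vartheta-2\iota)y>0 .$$

So the first inequality in Equation 12 cannot fail.

For the second inequality, note that

$$(\tilde X-X)'=G(w,X)(\tilde X-X)+\big(G(\tilde w,\tilde X)-G(w,X)\big)\tilde X .$$

The last term has norm at most $K\delta y$. Using Equation 11 and $y(\tau_0)\le e^{-\beta(\tau-\tau_0)}y(\tau)$, we obtain

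$$\|\tilde X-X\|(\tau)\le K\delta\int_0^\tau e^{\beta(\tau-\tau_0)/2}y(\tau_0)\,d\tau_0\le\frac{2K\delta}\beta\,y(\tau)<\sqrt\delta\,y(\tau)$$

for small $\delta$. So the second inequality cannot fail either.

Hence $y'\ge\beta y$ for all time, which is impossible in the bounded set $\mathcal K$. In the coordinates $(w,X)$, every line in the direction $(V,0)$ therefore meets $Z_\delta$ at most once. By Fubini's theorem, $Z_\delta$ is null. □

## A.4 At or below the threshold (Proposition 4)

Write $\|x\|_\mu^2=\sum_s\mu_sx_s^2$. Jensen's inequality gives $\|\gamma Px\|_\mu^2\le\gamma^2C(P,\mu)\|x\|_\mu^2\le\|x\|_\mu^2$. Hence, for $x\ne0$,

$$\tfrac2n\,x^\top Mx=\|x-\gamma Px\|_\mu^2+\|x\|_\mu^2-\|\gamma Px\|_\mu^2>0 .$$

**(a)** We have $\frac d{dt}\frac12\|\theta\|^2=2v\cdot g-\eta\|\theta\|^2$. Since $v\cdot g=v\cdot b-v^\top Mv$ is bounded above, every solution is bounded.

As $\lambda$ runs from $0$ to $\infty$, the quantity $\lambda\|v_\lambda\|$ runs continuously from $0$ to $\|b\|$. So some $v^*=v_\lambda$ with $\lambda>0$ satisfies $M(V-v^*)=\eta u^*$, where $u^*=v^*/\|v^*\|$. Its error is at most $\|M^{-1}\|\eta$. It is non-vacuous because $x=V-v^*$ satisfies

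$$\lambda\|x\|^2<x^\top(M+\lambda I)x=\lambda\,x\cdot V\le\lambda\|x\|\|V\|.$$

Along Equation 7, with $v=\|w\|w\neq0$ and $u=v/\|v\|$,

$$\frac d{dt}\Big(\tfrac13\|w\|^3-v^*\cdot w\Big)=-\|w\|\Big[(v-v^*)^\top M(v-v^*)+\eta\,(v-v^*)\cdot(u-u^*)\Big].$$

This is negative unless $v=v^*$. The points with $Q=0$ and $v\in\{0,v^*\}$ are equilibria. By (F2), $v(t)$ therefore converges to $0$ or to $v^*$. Convergence to $0$ forces $\theta\to0$. The origin is unstable because $\eta<\|b\|$, so (F1) finishes the proof.

**(b)** Let $(a,w)$ minimize $U_h$, and put $\Psi(h)=a\sigma(w)$. By Lemma 2, this is well defined. It is continuous because the minimizers are locally bounded in $h$ and unique up to sign.

At a minimizer, $h\cdot\Psi(h)=a^2$ and $U_h=(\|w\|^2-a^2)/2$. For $h\neq0$, compare with the point $(h\cdot\sigma(\hat h),\hat h)$, where $\hat h=h/\|h\|$. Since $|\sigma(x)|\ge\sigma(1)|x|$ on $[-1,1]$, this gives $a^2\ge\sigma(1)^2\|h\|^2-1$. Also $h^\top M^{-1}h\ge0$. Therefore

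$$h\cdot\big(m\Psi(h)+\eta M^{-1}h-V\big)\ge\sigma(1)^2\|h\|^2-1-\|V\|\|h\| .$$

The right side is positive on a sphere whose radius $K_0$ depends only on $\sigma$ and $\|V\|$. By Brouwer's theorem, some $h$ with $\|h\|\le K_0$ satisfies $m\Psi(h)=V-\eta M^{-1}h$.

Place all $m$ neurons at a minimizer of this $U_h$. Then $g=\eta h$, so we have an equilibrium with error at most $K_0\|M^{-1}\|\eta$. We must have $\|h\|>1$, since otherwise $v=0$ and $\|h\|=\|b\|/\eta>1$.

With $J=\partial v/\partial\theta$, the Jacobian of the flow at this equilibrium is

$$-J^\top MJ-\eta\,\mathrm{diag}\big(\nabla^2U_h,\dots,\nabla^2U_h\big).$$

By Lemma 2, its symmetric part is negative definite. The equilibrium is therefore locally exponentially stable. □
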